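# Optimal Deterministic Polynomial-Time Ratios for the On-Line Quota Traveling Salesman Problem with Cancellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the On-Line Quota Traveling Salesman Problem requests appear over time, and a salesman has to collect a given quota and return home as early as possible. We study the problem when requests can also be cancelled. A cancelled request does not count even if it was served, and the job does not end before the last release or cancellation. Let $\alpha$ be the infimum of the ratios attainable in deterministic polynomial time for the off-line problem with unary weights (rooted $k$-TSP). We prove that, in general metric spaces and with unary weights, the infimum of the competitive ratios of deterministic polynomial time algorithms is exactly
$$\frac{2\alpha+3+\sqrt{4\alpha^2+4\alpha+9}}{4}.$$
With unlimited computation the best deterministic ratio is $(5+\sqrt{17})/4$. This last value is also exact without cancellations, when the quota is a fixed fraction $0<\theta<1$ of the released weight. Our algorithm rests on an off-line result: the minimum excess path problem has the same approximation threshold as $k$-TSP. We also show that the deterministic polynomial time ratio of the homing On-Line TSP with cancellations is exactly one plus the approximation threshold of the metric TSP.

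## 1 Introduction

Consider a salesman who may stop working once the orders he has collected reach a given *quota*. New customers call while he is on the road, and some old ones withdraw their orders. He faces two difficulties. He does not know which orders will stand, and even if he knew, he could not compute the best tour efficiently. How do the two losses combine?

When everything is known in advance, his task is the Quota Traveling Salesman Problem (QTSP). With unit weights it is called $k$-TSP. It admits a 2-approximation [6], and since it contains the metric TSP, no ratio below $123/122$ is possible unless P = NP [9].

The on-line version without cancellations, OL-QTSP, was introduced by Ausiello, Demange, Laura and Paschos [2]. They showed that its deterministic competitive ratio is 2 when computation is free, and asked for a good polynomial time algorithm. The same question is older for the On-Line TSP (OL-TSP), in which all requests must be served. Its *homing* version, where the server ends in the origin, also has ratio 2 [3]. In polynomial time, the ratios 3 [3], $2.6514$ [1] and $2.78$ [2] were obtained by three different strategies, and recent work still takes the second as its benchmark [12]. For the *nomadic* version, where the server may end anywhere, Lipmann [13] gave a $(1+\sqrt2)$-competitive algorithm. Jaillet and Lu [7] studied requests that are rejected by the server, rather than withdrawn by the customer.

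Each of these polynomial time results turns an $r$-approximation into an on-line algorithm whose ratio is some function of $r$. For instance, the algorithm Wait and Slowly Move (WaSM) of [2] has ratio $r+(1+\sqrt{17})/4$. We know of no earlier proof that such a function is the best possible for a routing problem.

In this paper we find the best possible function for deterministic algorithms when cancellations are allowed, both for OL-QTSP and for the homing OL-TSP. The proofs are reductions in both directions, so they do not require knowing the off-line threshold. At $r=1$ the constant of WaSM turns out to be the exact ratio of the quota problem. For $r>1$ the optimal function is smaller than that of WaSM. The reason is that a tour which goes far from the origin is risky for an on-line server, but easier to approximate. The polynomial time ratio of the original problem of [2], without cancellations, is not determined here.

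In Section 2 we prove the lower bound, give a matching algorithm, and treat some cases that need no cancellations. Section 3 contains the off-line theorem used by the algorithm. In Section 4 we apply it to the OL-TSP, and in Section 5 we list what remains open.

### 1.1 Statement of the problem

The metric space is a connected graph with positive edge lengths, whose edges are regarded as segments. It is known in advance, and $d$ denotes its distance. The server starts in the origin $O$, moves at speed at most 1 and may turn anywhere. Our algorithms only move along shortest paths, so they also apply to continuous spaces.

The input consists of a quota $Q$ and a finite sequence $\sigma$ of *events*, possibly simultaneous. An event either releases a request of positive integer weight at a vertex, or cancels an earlier request. A request is served by visiting it at or after its release time. It is *valid* as long as it has not been cancelled. We consider sequences at whose end the valid weight is at least $Q$, and we denote by $\tau$ the time of the last event.

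The completion time is the first time $t\ge\tau$ at which the server has served valid requests of total weight at least $Q$ and, in the homing version, is in $O$. The condition $t\ge\tau$ is needed for the problem to be meaningful. Without it, an adversary could put one request on each of many unit edges at $O$, with $Q=1$, and much later cancel all except the one visited last or never.

The on-line server learns each event when it occurs and is not told which is the last. We write $Z^{OL}$ for its completion time and $Z^*$ for the off-line optimum. An algorithm is $\rho$-competitive if always $Z^{OL}\le\rho Z^*$. It runs in *polynomial time* if, at time 0 and at every event, it computes a finite list of timed moves in time polynomial in the input seen so far, and follows this list until the next event. Whenever running time matters, times and lengths are rational and weights are written in unary. Equivalently, weights are 1 and several requests may share a point. Algorithms are deterministic unless we say otherwise.

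A *route* is a walk that starts in the origin and, in the homing version, ends there. We denote the length of a walk $P$ by $|P|$. If $L$ is the length of a shortest route through valid requests of weight at least $Q$, at the end of $\sigma$, then
$$Z^*\ge\max\{\tau,L\}.\tag{1}$$

The *threshold* of an off-line problem is the infimum of its polynomial time approximation ratios. Let $\alpha$ be the threshold of QTSP, the problem of finding a shortest closed route that collects a given weight. Put $\kappa=2$ in the homing version and $\kappa=1$ in the nomadic one. The function
$$\varphi(\rho)=\rho-1-\frac1{\kappa(\rho-1)+1}\qquad(\rho\ge1)$$
is continuous and increasing. Its inverse $\rho_\kappa$ is given by
$$\rho_2(a)=\frac{2a+3+\sqrt{4a^2+4a+9}}4,\qquad \rho_1(a)=\frac{a+1+\sqrt{(a+1)^2+4}}2 .$$

**Theorem 1.** *For OL-QTSP with cancellations and unary weights in general metric spaces, the infimum of the competitive ratios of deterministic polynomial time algorithms is $\rho_\kappa(\alpha)$. With unlimited computation, the best deterministic ratio is $\rho_\kappa(1)$, that is, $(5+\sqrt{17})/4$ in the homing version and $1+\sqrt2$ in the nomadic version.*

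This is the combination of Theorems 2 and 4 below. Unless P = NP, the homing ratio in polynomial time therefore lies between $2.287$ and $3.187$, against $2.2807\ldots$ with unlimited computation. Determining its value is equivalent to determining the threshold of $k$-TSP.

## 2 General metric spaces

### 2.1 Lower bound

We turn an on-line algorithm into an approximation algorithm. The adversary draws the server away from the origin, as in the speed constraint of [2], and then makes it solve a hard instance that was hidden among many copies. Embedding a hard off-line instance in an on-line sequence is an idea that Korman [10] used for set cover.

**Lemma 1.** *Let $\rho\ge1$ be rational. If a polynomial time algorithm is $\rho$-competitive for OL-QTSP with cancellations, then for every $a>\varphi(\rho)$ the shortest route collecting a given weight can be approximated within $a$ in polynomial time.*

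*Proof.* Let $I$ be an off-line instance with origin $o$, quota $q$ and optimum $\lambda>0$; the case $\lambda=0$ is trivial. Fix a small rational $\eta\in(0,1)$. By trying polynomially many possibilities, we may assume that we know the last vertex $e$ of an optimal route and that $I$ is scaled so that $1/(1+\eta)\le\lambda\le1$. Put $H=\kappa(\rho-1)+1$.

We build a graph with an edge $Oz$ of length 1. For every multiple $t$ of $\eta$ in $[1,H+\eta]$, we add $\lfloor H/\eta\rfloor+1$ copies of the complete graph of $I$, with lengths multiplied by $t$. The vertex $o$ of each copy is joined to $O$ by its own edge of length $\eta$. Let $Q$ be one more than the total weight of all the copies.

At time 0 we release the requests of all copies and a request of weight $Q$ in $z$. If nothing else happens, then $Z^*\le\kappa$, and the quota cannot be met without $z$. Hence the on-line server reaches $z$ at a time $t_0$ with
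$$1\le t_0\le\kappa\rho-(\kappa-1)=H .$$
Let $t_1$ be the first multiple of $\eta$ that is at least $t_0$. By time $t_1$ the server has entered at most $H/\eta$ copies, so some copy of scale $t_1$ is untouched. At time $t_1$ we cancel all requests outside this copy, and release a request of weight $Q-q$ at its vertex $e$.

The off-line server goes directly to this copy and follows the optimal route, waiting in $e$ if necessary. Thus $Z^*\le t_1+2\eta$. At time $t_1$ the on-line server is within $\eta$ of $z$, so it cannot enter the copy before time $t_1+1$. It must then collect weight $q$ from the original requests of the copy, and in the homing version it must leave through $o$. Its movement gives a feasible route for $I$ of length at most
$$\frac{\rho(t_1+2\eta)-t_1-1}{t_1}\le\rho-1-\frac1{H+\eta}+2\eta\rho .\tag{2}$$
As $\eta\to0$, the right side tends to $\varphi(\rho)$ and the lower bound on $\lambda$ tends to 1.

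For fixed $\eta$ there are constantly many copies and only two event times, so the simulation takes polynomial time. We return the shortest feasible route found over all guesses. □

**Theorem 2.** *In general metric spaces, every deterministic $\rho$-competitive algorithm for OL-QTSP with cancellations has $\rho\ge\rho_\kappa(1)$. If it runs in polynomial time, then $\rho\ge\rho_\kappa(\alpha)$.*

*Proof.* By continuity we may take $\rho$ rational. Inequality (2) does not depend on the running time. Applied to a single request with $\lambda=1$, it gives $\varphi(\rho)\ge1$.

For a polynomial time algorithm, Lemma 1 shows that $\varphi(\rho)$ is at least the threshold of the shortest route problem. This threshold is $\alpha$, by definition in the homing version and by Corollary 1 of Section 3 in the nomadic version. □

### 2.2 A matching algorithm

We need a more general off-line problem. An instance with *$m$ pairs* consists of a finite metric space $(V,d)$, nonnegative unary weights, a quota $q$, and pairs $(s_1,t_1),\dots,(s_m,t_m)$. A solution consists of a walk from $s_i$ to $t_i$ for each $i$, such that the set of visited vertices has weight at least $q$. The total length is to be minimized. A walk may be a single vertex, and two consecutive vertices of a walk form a *step*.

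A *potential* is a rational function $f$ on $V$ with $|f(u)-f(v)|\le d(u,v)$ for all $u,v$. Every solution has length at least
$$D_f=\sum_i|f(s_i)-f(t_i)|.$$
The next theorem, proved in Section 3, says that the approximation ratio need only be paid on the length in excess of $D_f$.

**Theorem 3.** *Fix $m$ and $r>\alpha$. Given an instance with at most $m$ pairs, unary weights and optimum $L$, and given a potential $f$, one can compute in polynomial time a solution of length at most $D_f+r(L-D_f)$.*

Define the *reach* of a step $uv$ as $(d(O,u)+d(u,v)+d(v,O))/2$. The reach $R(P)$ of a route $P$ is the largest reach of its steps, or 0 if it has none. A server that follows $P$ is never farther than $R(P)$ from the origin.

**Lemma 2.** *Fix $r>\alpha$. Let $L$ and $R$ be the length and the reach of a shortest route collecting weight $Q$. Then $\kappa R\le L$. Moreover, one can compute in polynomial time a list of routes collecting weight $Q$, one of which has reach at most $R$ and length at most $\kappa R+r(L-\kappa R)$.*

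*Proof.* Assume $L>0$. We try all possibilities for a step $uv$ of reach $R$ in the optimal route and for its last vertex $e$.

Let $G$ be the graph on the vertices within distance $R$ of $O$ whose edges are the steps of reach at most $R$. It contains the optimal route and all edges $Ox$. In the shortest path metric of $G$, consider the pairs $(O,u)$ and $(v,e)$ and the potential $f=d(O,\cdot)$. The optimum of this instance is at most $L-d(u,v)$. Hence $B=D_f+d(u,v)$ satisfies $B\le L$.

In the homing version $B=2R$. In the nomadic version $B\ge d(O,u)+d(u,v)\ge R$. In both cases $\kappa R\le B\le L$.

Apply Theorem 3, expand the two walks into edges of $G$, and join them by $uv$. The resulting route has reach at most $R$ and length at most $B+r(L-B)\le\kappa R+r(L-\kappa R)$. □

Let $\rho=\rho_\kappa(r)$ and
$$c=\rho-1-r=\frac1{\kappa(\rho-1)+1}\in(0,1).\tag{3}$$
When $r>\alpha$, we may decrease $r$ slightly so that $c$ is rational. As in [2, 13], our server restarts at every event and stays within distance $ct$ of the origin at time $t$. The new ingredient is the choice of the route.

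**Algorithm 1 (Return, Wait and Go (RWG))** *At an event at time $t$, the server returns to $O$ along a shortest path. If the valid requests, served or not, have weight at least $Q$, it computes the list of Lemma 2 for them. To each route $P$ of the list it assigns the starting time*
$$s(P)=\max\{(1+c)t,\ (1/c-1)R(P)\}.$$
*It selects a route minimizing $s(P)+|P|$. Unless another event intervenes, it leaves at time $s(P)$, follows $P$ at full speed and stops.*

**Theorem 4.** *For $r>\alpha$ and unary weights, RWG runs in polynomial time and is $\rho_\kappa(r)$-competitive for OL-QTSP with cancellations. With $r=1$, and the list replaced by a shortest route, it is $\rho_\kappa(1)$-competitive.*

*Proof.* We first show, by induction on the events, that at any time $t$ the server is within $ct$ of $O$. If this holds at an event at time $t$, it remains true during the return, and the server is in $O$ by time $(1+c)t\le s(P)$. At time $s(P)+x$ its distance from $O$ is at most
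$$\min\{x,R(P)\}\le(1-c)R(P)+cx\le c\,(s(P)+x).$$

Now consider the last event. Comparing the selected route with the one guaranteed by Lemma 2, we obtain
$$Z^{OL}\le\max\bigl\{(1+c)\tau+rL,\ \ (1/c-1)R+\kappa R+r(L-\kappa R)\bigr\}.$$
By (1) and (3), the first term is at most $(1+c+r)Z^*=\rho Z^*$. The second term is linear in $R\in[0,L/\kappa]$. It equals $rL$ at $R=0$, and by (3) it equals $\rho L$ at $R=L/\kappa$. So it is also at most $\rho Z^*$. □

### 2.3 Particular cases

The constants $\rho_\kappa(1)$ also arise without cancellations. In the *percentage problem* nothing is cancelled, and the server must serve at least a fixed fraction $\theta$ of the total released weight. As before, the completion time is at least $\tau$. For $\theta=1$ this is the OL-TSP, whose homing ratio is 2. Permission to skip any fraction of the weight, however small, increases the ratio.

**Theorem 5.** *For every $0<\theta<1$, the best deterministic ratio for the homing percentage problem in general metric spaces, with unlimited computation, is $(5+\sqrt{17})/4$.*

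*Proof.* RWG and its analysis apply unchanged if the current quota is used at each event. For the lower bound, suppose that an algorithm has ratio $\rho<\rho_2(1)$.

Let $n\ge3$ and $x_j=1+j/n$ for $0\le j\le n$. The space is a star centered in $O$, with two edges of each length $x_j$ and a spare edge of length 2. At time $x_j$ we release request $j$, of weight $2^j$, at the far end of an edge of length $x_j$. We choose an edge that the server does not occupy, except possibly at $O$. Thus request $j$ is not served before time $2x_j$.

Let $W=\sum_j2^j$. At time 0 we also release weight $B$ in $O$, where $B\ge0$ is the largest integer such that $\theta(B+W)>B$. Then $0<\theta(B+W)-B<1$. So it is necessary and sufficient to serve one of the requests $0,\dots,n$ besides the weight in $O$, and $Z^*=2$.

Let $i$ be the first of these requests that the on-line server serves, and let $t$ be the time of this service. Then
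$$2\le2x_i\le t\le2\rho-1<4.$$
Let $j$ be the least index with $2x_j>t$, so that $j>i$ and $2x_j\le t+2/n$. At time $t$ we release a weight $Y$ at the end of the spare edge, where
$$2^j-1<\theta(B+W+Y)-B\le2^j .$$
Such an integer $Y$ exists because $\theta<1$.

Request $j$ now suffices, so $Z^*\le2x_j$. The requests of smaller index do not suffice even together. The on-line server must therefore visit the end of another edge of length at least $x_j$, and $Z^{OL}\ge t+1+2x_j$. Hence
$$\rho\ge1+\frac{t+1}{t+2/n}\ge1+\frac{2\rho}{2\rho-1+2/n}.$$
Letting $n\to\infty$ gives $\varphi(\rho)\ge1$, a contradiction. □

In the nomadic version the line is already the worst space, and randomization does not help.

**Theorem 6.** *On the line, no randomized algorithm has expected ratio below $1+\sqrt2$ for the nomadic percentage problem with $0<\theta<1$, or for the nomadic OL-QTSP with cancellations. This holds against an oblivious adversary. With unlimited computation, RWG attains this ratio.*

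*Proof.* Let $b=1+\sqrt2$, so that $2+1/b=b$. Request $i=0,1,\dots$ is released at time $b^i$ at the point $(-b)^i$. In the percentage problem its weight is so large that serving it is necessary and sufficient. In the problem with cancellations, $Q=1$ and the previous request is cancelled at the same time. The sequence $\sigma_i$ that stops with request $i$ has $Z^*=b^i$.

Fix the random bits. Let $C_i$ be the completion time on $\sigma_i$, and put $X_i=C_i/b^i-b$. The runs on $\sigma_i$ and $\sigma_{i+1}$ coincide until time $b^{i+1}$. At that time the server is therefore within $|C_i-b^{i+1}|$ of request $i$. This request is at distance $b^i+b^{i+1}$ from request $i+1$, so
$$C_{i+1}\ge2b^{i+1}+b^i-|C_i-b^{i+1}|,\qquad\text{that is,}\qquad X_{i+1}\ge-|X_i|/b .$$
If the ratio is $b-\eta$ with $\eta>0$, then $\mathbb E X_i\le-\eta$ for all $i$. Consequently
$$\mathbb E|X_{i+1}|=\mathbb E X_{i+1}+2\,\mathbb E\max\{0,-X_{i+1}\}\le-\eta+\tfrac2b\,\mathbb E|X_i|\le\mathbb E|X_i|-\eta .$$
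Since $\mathbb E|X_0|\le2b$, this cannot hold for all $i$. □

## 3 Approximating only the excess

In this section we prove Theorem 3. Dynamic programming along the distance from the start was used for the minimum excess problem by Blum et al. [4]. The scheme of repeated improvement is due to Traub, Vygen and Zenklusen [16], who reduced Path TSP to TSP. It was extended to several paths in [15], and to penalties by Li [11].

A quota is a hard constraint shared by all the walks, so we must prevent different walks from counting the same weight. We do so by guessing disjoint regions. We also use Bourgain's embedding, which lets us work with a chain of cuts.

Throughout, $L$ is the optimum and $D=\sum_i d(s_i,t_i)\le L$. The first lemma is useful when $D$ is small.

**Lemma 3.** *Suppose that QTSP has a polynomial time $r_0$-approximation. For fixed $m$ and $\delta>0$, a solution of length at most $r_0(L+D)+D+\delta L$ can be computed in polynomial time for every instance with at most $m$ pairs.*

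*Proof.* If $L=0$, the trivial walks are a solution. Otherwise, let $\gamma$ be a power of 2 with
$$\frac{\delta L}{8mr_0}\le\gamma\le\frac{\delta L}{4mr_0}.$$
There are polynomially many candidates for $\gamma$, because $L$ lies between the smallest positive distance and $|V|+m$ times the largest one.

Fix an optimal solution. Call two of its walks adjacent if they contain vertices at distance at most $2\gamma$, and call the connected components of this relation *groups*. On each walk, mark the first vertex, and then every vertex that lies more than $\gamma$ along the walk after the last marked one. At most $m+L/\gamma$ vertices are marked, which is a constant.

For a group $g$, let $X_g$ be the set of vertices within $\gamma$ of a marked vertex of $g$. It contains the walks of $g$. By the definition of adjacency, the sets $X_g$ are pairwise disjoint. Let $q_g$ be the weight visited by the walks of $g$, so that $\sum_gq_g\ge q$.

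Close each walk by the step $t_is_i$. Connect the walks of each group along a spanning tree of adjacencies, using each link twice. This gives for each $g$ one closed walk in $X_g$ that collects $q_g$. The total length of these closed walks is at most $L+D+4m\gamma$.

The algorithm tries all choices of $\gamma$, of the partition of the pairs into groups, of the marked vertices of each group, and of the numbers $q_g$. It keeps the choices for which the sets $X_g$ are disjoint, $\sum_gq_g\ge q$, and each $X_g$ contains the pairs of $g$ and has weight at least $q_g$. For each $g$ it picks one pair $(s_i,t_i)$ of $g$ and runs the $r_0$-approximation on $X_g$, with origin $s_i$ and quota $q_g$. The walk for this pair is the resulting tour followed by the step $s_it_i$. Every other pair is joined by a single step.

By disjointness, every such candidate is feasible. The correct choice has length at most $r_0(L+D+4m\gamma)+D$. □

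The second lemma is useful when $D_f$ is large.

**Lemma 4.** *Fix $m$ and an integer $K\ge2m$. Suppose that instances with at most $m+K$ pairs have a polynomial time $\beta$-approximation. Then, given an instance with at most $m$ pairs and a potential $f$, one can compute in polynomial time a solution of length at most*
$$L+(\beta-1)(1+2m/K)(L-D_f).$$

*Proof.* The sets $S_x=\{v:f(v)\le x\}$ form a chain of at most $|V|+1$ distinct sets, from $\emptyset$ to $V$. We fill a table indexed by a set $S$ of the chain, a list $\Pi$ of at most $m+K$ pairs in $S$, and a quota $q'$. An entry is either empty or holds walks inside $S$ that join the pairs of $\Pi$ and collect at least $q'$. We start with the empty solution for $S=\emptyset$, the empty list and $q'=0$.

For each set $S'$ of the chain, in increasing order, we form candidates in all the following ways.

1. Take an entry $(S,\Pi_1,q_1)$ with $S\subsetneq S'$.
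2. Run the $\beta$-approximation on a feasible instance $(S'\setminus S,\Pi_2,q_2)$ with at most $m+K$ pairs.
3. Arrange all the walks so obtained into at most $m+K$ sequences. Concatenate each sequence, joining consecutive walks by a single step.

The result is a candidate for the entry given by $S'$, its own list of end pairs, and the quota $q_1+q_2$. Each entry keeps its shortest candidate. We output the shortest entry for $V$, the given pairs and a quota of at least $q$. The running time is polynomial.

For the analysis, fix an optimal solution, and let $\nu(x)$ be the number of its steps with exactly one end in $S_x$. Call $x$ and $S_x$ *light* if $\nu(x)\le K$. In particular $\emptyset$ and $V$ are light. A step is *exact* if it crosses some light set. Let $F$ be the total length of the exact steps.

The *trace* of the solution on a set $X$ is the list of its maximal subwalks inside $X$. Each end of such a subwalk is either an end of a whole walk or corresponds to a step crossing $X$. So if $X$ is light, or is the difference of two light sets, the trace has at most $(2m+2K)/2=m+K$ walks.

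We claim that, for every light $S$, the entry with the end pairs and the weight of the trace on $S$ has length at most that of the exact steps inside $S$, plus $\beta$ times that of the other steps inside $S$. This is clear for $\emptyset$. Let $S\subsetneq S'$ be consecutive light sets. No step inside $S'\setminus S$ is exact, and every step between $S$ and $S'\setminus S$ is exact. The trace on $S'$ is a concatenation of the traces on $S$ and on $S'\setminus S$ by these latter steps. The algorithm tries the same concatenation, with the same end pairs and hence the same joining steps. The claim follows by induction. For $S=V$ it shows that the output has length at most
$$F+\beta(L-F)=L+(\beta-1)(L-F).\tag{4}$$

It remains to bound $F$. Let $\mu(x)\le m$ be the number of pairs separated by $S_x$. Then $\mu\le\nu$ and $\int\mu=D_f$. Let $h$ be the measure of the set of $x$ that are not light. A step $uv$ is counted in $\nu(x)$ on an interval of length $|f(u)-f(v)|\le d(u,v)$. Therefore
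$$L\ge\int\nu\ge D_f+(K-m)h\ge D_f+\frac{Kh}2,\qquad F\ge\int_{\text{light}}\nu\ge D_f-mh .$$
Together these give $L-F\le(1+2m/K)(L-D_f)$, and (4) completes the proof. □

We use Bourgain's theorem [5] in the following form (see [14, Section 15.7]). For every metric space with $n\ge2$ points, there is a distribution on its nonempty subsets $A$ such that, for all points $x,y$,
$$\mathbb E\,|d(x,A)-d(y,A)|\ge\frac{d(x,y)}{C_0\log n},$$
where $C_0$ is an absolute constant and logarithms are in base 2. Apply this to the endpoints of at most $m$ pairs, where $m\ge2$, and sum over the pairs. We obtain a set $A$ of endpoints for which the potential $f=d(\cdot,A)$ satisfies
$$D_f\ge\frac{D}{C\log m},\tag{5}$$
with an absolute constant $C\ge1$. For fixed $m$, such a set can be found by enumeration.

*Proof of Theorem 3.* Choose $r_0$ with $\alpha<r_0<r$. Let $\beta(m)$ be the threshold for instances with at most $m$ pairs. It is nondecreasing in $m$, and Lemma 3 gives $\beta(m)\le2r_0+2$ for all $m$. We claim that in fact $\beta(m)\le r_0$ for all $m$.

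Otherwise there are $m_0\ge2$ and $\delta\in(0,1)$ with $r_0+(r_0+2)\delta<\beta(m_0)$. For $m\ge m_0$, put
$$g=\frac{\delta}{C\log m},\qquad K=\left\lceil\frac{4m}{g}\right\rceil.$$
Take any $\beta>\beta(m+K)$. Run the algorithm of Lemma 3, and that of Lemma 4 with the potential of (5), and keep the better solution. If $D\le\delta L$, the first has ratio at most $r_0+(r_0+2)\delta$. If $D>\delta L$, then $D_f\ge gL$, and the second has ratio at most
$$1+(\beta-1)(1+g/2)(1-g)\le1+(\beta-1)(1-g/2).$$
The larger of the two ratios is at least $\beta(m)$, and the first is smaller than $\beta(m)$. Letting $\beta$ decrease to $\beta(m+K)$, we conclude that
$$\beta(m)-1\le(1-g/2)\,(\beta(m+K)-1).\tag{6}$$

Iterate (6), starting from $m_0$, with $m_{j+1}=m_j+K_j=O(m_j\log m_j)$. The numbers $\ell_j=\log m_j$ satisfy $\ell_{j+1}\le\ell_j+\log\ell_j+O(1)$. Bounding the increment by $O(\sqrt{\ell_j})$ gives $\ell_j=O(j^2)$. The increment is thus $O(\log j)$, and so $\ell_j=O(j\log j)$. Hence $\sum_jg_j$ diverges and $\prod_j(1-g_j/2)=0$. Since $\beta(m_j)$ is bounded, (6) forces $\beta(m_0)\le1$, a contradiction. This proves the claim.

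Finally, choose $\beta\in(r_0,r)$, and choose $K\ge2m$ with $(\beta-1)(1+2m/K)\le r-1$. By the claim, Lemma 4 applies. It gives length at most $L+(r-1)(L-D_f)=D_f+r(L-D_f)$. □

**Corollary 1.** *With unary weights, each of the following problems has threshold $\alpha$. In each, the walk must collect a given quota.*

1. *Minimize the length of an $s$–$t$ walk, where $s=t$ is allowed ($k$-stroll).*
2. *Minimize the length of such a walk minus $d(s,t)$ (minimum excess).*
3. *Minimize the length of a walk from $s$ with a free end.*

*Proof.* For the upper bounds, use Theorem 3 with one pair and $f=d(s,\cdot)$, trying every end in the third problem. The first two problems contain QTSP, which gives their lower bounds.

Suppose that the third problem has ratio $a$ with $1\le a<\alpha$, and let $\eta=(\alpha-a)/2$. Given a QTSP instance with optimum $L$, guess the vertex $u$ of an optimal tour that is farthest from $O$.

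If $d(O,u)\le\eta L$, run the $a$-approximation on the ball of radius $d(O,u)$ around $O$ and close the walk. The ratio is at most $a+\eta<\alpha$. Otherwise apply Theorem 3 to the pairs $(O,u),(u,O)$ with $f=d(O,\cdot)$. The ratio is at most $1+(r-1)(1-2\eta)$, which is below $\alpha$ when $r$ is close enough to $\alpha$. Returning the best tour found contradicts the definition of $\alpha$. □

**Remark.** Call an instance *spanning* if all its vertices must be visited. For a spanning instance, the calls on $X_g$ and on $S'\setminus S$ that are used in the analysis of Lemmas 3 and 4 are again spanning, and all other calls can be omitted. Hence, for spanning instances, Theorem 3 holds with $\alpha$ replaced by the threshold $\alpha_{TSP}$ of the metric TSP. In this case the bound $\beta(m)\le\alpha_{TSP}$ was already known [15].

## 4 Application to the OL-TSP problem

We now consider the homing OL-TSP with cancellations. The server must serve every valid request and be in $O$ at a time $t\ge\tau$. Here restarting is unnecessary. We use the Smartstart strategy of [1], with a different subroutine and waiting time.

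Fix a rational $r>\alpha_{TSP}$. A request is *pending* if it is valid and not yet served. Let $L$ be the length of a shortest tour through $O$ and the pending requests. Let $u$ be a pending request farthest from $O$, and put $R=d(O,u)$. By the Remark, applied to the pairs $(O,u),(u,O)$ and to $f=d(O,\cdot)$, we can compute in polynomial time a tour $P$ through the pending requests with
$$|P|\le2R+r(L-2R)\le rL.\tag{7}$$

**Algorithm 2 (Wait and Finish (WaF))** *Whenever the server becomes idle in $O$, and at each event while it is idle, it computes a tour $P$ satisfying (7), provided that some request is pending. Unless an event intervenes, it leaves at the first time $t\ge|P|/r$. Once it has left, it completes $P$ and ignores all events until it is back.*

**Theorem 7.** *For the homing OL-TSP with cancellations in general metric spaces, the infimum of the competitive ratios of deterministic polynomial time algorithms is $1+\alpha_{TSP}$.*

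*Proof.* For the lower bound, let a polynomial time algorithm be $\rho$-competitive. As in Lemma 1, scale a TSP instance so that its optimum lies in $[1/(1+\eta),1]$. Attach more than $1/\eta$ copies of it to $O$ by edges of length $\eta$, and release all their vertices at time 0. At time 1, cancel everything except one copy that the server has not entered. Then $Z^*\le1+2\eta$, so the server traces a tour of this copy of length at most $\rho(1+2\eta)-1$. Letting $\eta\to0$ gives $\rho-1\ge\alpha_{TSP}$.

We now show that WaF is $(1+r)$-competitive. Any tour $P$ computed after the last event has $|P|\le rZ^*$. If it starts at time $\tau$ or at time $|P|/r$, it therefore ends by time $(1+r)Z^*$. This covers the case in which the server is idle at time $\tau$.

Otherwise, at time $\tau$ the server is on a tour that began at a time $s<\tau\le Z^*$. That tour ends by time $(1+r)s$. If nothing is pending at its end, or if the server then waits, we are done. So suppose that the final tour $P$ starts immediately.

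All the requests pending at that moment were released after time $s$. The off-line server visits them after time $s$ and then returns to $O$. Hence $R\le Z^*-s$. Joining $O$ to the first of them that it visits shows also that $L\le R+Z^*-s$. By (7),
$$Z^{OL}\le(1+r)s+2R+r(Z^*-s-R)=s+(2-r)R+rZ^*\le(1+r)Z^*,$$
since $(2-r)R\le R\le Z^*-s$. □

The upper bound holds in particular when nothing is cancelled. Since $\alpha_{TSP}<3/2$ [8], we may take $r=3/2$.

**Corollary 2.** *The homing OL-TSP, with or without cancellations, has a deterministic $5/2$-competitive polynomial time algorithm.*

For comparison, the ratios obtained without cancellations in [1] and [2] are $2.6514$ and $2.78$.

## 5 Conclusions

With cancellations, the deterministic polynomial time ratios of OL-QTSP with unary weights and of the homing OL-TSP are explicit functions of the corresponding off-line thresholds. An improvement on either side, whether an algorithm or a hardness result, transfers to the other. The strategy of restarting and staying close to the origin, proposed in [2] for the OL-TSP, is optimal among deterministic strategies for the quota problem with cancellations, provided that only the excess of the route is approximated.

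Our reductions cancel requests that the on-line server may already have served. When this is impossible, sales made while waiting keep their value. In particular, the polynomial time ratio of the original OL-QTSP remains open. It is at least 2 by [2]. With unary weights it is at most $1+\alpha$, since the server can leave at the first time $t$ at which an $r$-approximate tour has length at most $rt$. We also leave open the randomized ratio of the homing quota problem with cancellations.
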